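# On Exact Reward Binarisation for Many Discount Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounding rewards to bits at random preserves expected returns, but not the returns themselves. We ask when a deterministic, causal binarisation can preserve the return of every trajectory, up to fixed increasing affine maps, for a whole family of discount functions at once. We show that one bit per step suffices for any set of discount factors, finite or infinite, whose product $\Pi$ is at least $0.99$. For rewards in $[0,1]$, the least sufficient number of equally spaced reward levels lies between $1/\Pi$ and $8/\Pi+2$. Both positive results come from a criterion for arbitrary families of summable discount functions, in which the size of the family plays no role. This criterion also answers a question of Hare and Sidorov on self-affine sets. The encoders are independent of the environment and commute with Bayesian mixtures. We prove that they exist, but do not give an efficient algorithm.

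**Keywords:** reward, binarisation, discounting, return, Bayes, reinforcement learning, self-affine sets, discrepancy

## 1. Introduction

Reward binarisation replaces the rewards of a reinforcement learning problem by zeros and ones. Catt, Hutter and Veness [CHV22] asked when this leaves the problem unchanged. Their single-bit scheme pays 1 with probability equal to the reward, so it preserves expectations only. Their multi-bit scheme spells each reward out over several steps, and is exact only for rewards with a short binary expansion.

There are two reasons to want more. First, the methods that motivate binarisation, such as generative policy evaluation [VBH+15] and return-conditioned sequence models [CLR+21], model the distribution of the return. Randomised rounding changes that distribution. Second, the reward belongs to the environment while the discount belongs to the agent, and one agent may use many discounts together [FGB+19]. A binary reward that stands in for the original should give the right return on each trajectory under each of these discounts.

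We determine, up to absolute constants, how many reward levels this takes for any set of discount factors. The answer depends only on their product $\Pi$. For example, one stream of bits can serve all the horizons $1/(1-\gamma)=100^2,101^2,102^2,\dots$ simultaneously. If there are at least three reward values, no stream of bits can serve all sufficiently large integer horizons. For general discount functions the product is replaced by a quantity $\lambda$ that we call the leverage. Table 1 summarises the results. The gain $\alpha$ is the factor by which returns are rescaled.

| Discounts | Levels | Gain | Sufficient | Necessary |
|---|---|---|---|---|
| Geometric | 2 | some $\alpha>0$ | $\Pi\ge0.99$ | $\Pi\ge1/2$ |
| Geometric | $q$ | some $\alpha>0$ | $q>8/\Pi+1$ | $q\ge1/\Pi$ |
| Summable | 2 | $\alpha<1$ | $\lambda\le(1-\alpha)^{3/2}/7$ | $\lambda\le12/\alpha$, if stationary |
| Summable | $q$ | $1/2$ | $q\ge16\max\{\lambda,1\}+1$ | $q\ge\lambda/12$, if stationary |

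Table 1: Exact preservation of returns for rewards in $[0,1]$

For one discount function, representing a given return by bits is classical [Kak14]. For several discount factors it is the problem of simultaneous expansions [Gün08]. The closest result we know is due to Hare and Sidorov [HS15]. It implies that, for $n$ discount factors, the binary return vectors have non-empty interior if $\Pi\ge2^{-1/n}$. They asked whether the threshold can be made independent of $n$, and we show that it can. For horizons of order $H$, their condition permits order $\sqrt H$ discount factors. Ours permits order $H$, which is optimal.

Two other lines of work are related. Sigma-delta quantisation gives approximate preservation, with error exponentially small in the horizon [Gün05]. The same product governs stabilisation over communication channels [TM04, BMF07], but there the control input need not lie on a fixed grid of few values.

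Our proof transforms convex bodies backwards in time, following Banaszczyk [Ban98]. Each step lifts to one more dimension, symmetrises, and averages over slices. We recall this device from the recent proofs of the Komlós conjecture [GFL26, KL26], and claim no credit for it or for its formulation with Dirichlet energy. Our addition is to lift with a smooth window. The step then makes a gain of the kind found in Stam's inequality [Sta59], which exactly offsets discounting. We prove the step in full and use no statement from these papers.

## 2. Background

We use the general reinforcement learning notation of [CHV22].

**Setup.** The action and observation sets $\mathcal A$ and $\mathcal O$ are finite, and the reward set satisfies $\{0,1\}\subseteq\mathcal R\subseteq[0,1]$. A history is $h_{1:t}=a_1o_1r_1\dots a_to_tr_t$. A policy $\pi$ chooses actions and an environment $\mu$ chooses observations and rewards, both as a function of the whole history. Whenever environments appear, they are proper measures and $\mathcal R$ is finite.

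**Returns.** A discount function is a sequence $g:\{1,2,\dots\}\to\mathbb R$ with $\sum_t|g(t)|<\infty$. The return of $r=r_1r_2\dots$ is
$$G_g(r):=\sum_{t\ge1}g(t)r_t .$$

**Families of Discounts.** A family $\mathcal G$ of discount functions is *stationary* if the shift $g\mapsto g(\cdot+1)$ maps its linear span onto itself. We identify a set $\Gamma\subseteq(0,1)$ of discount factors with the stationary family $\{t\mapsto\gamma^{t-1}:\gamma\in\Gamma\}$. We write $\Pi(\Gamma):=\prod_{\gamma\in\Gamma}\gamma$, understood as the infimum of the finite subproducts.

**Bayesian Reinforcement Learning.** For a countable class $\mathcal M$ of environments and a prior $w>0$, the Bayesian mixture is $\xi:=\sum_{\nu\in\mathcal M}w(\nu)\nu$.

**Matrices.** For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 3. Exact Binarisation Formulation

We treat one bit and several bits together. For $q\ge2$ let $\mathcal R_q:=\{0,\frac1{q-1},\dots,1\}$, so that the single-bit case is $q=2$.

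**Definition 1 (Exact encoder)** *A $q$-level encoder is a sequence of maps $b_t=b_t(r_{1:t})\in\mathcal R_q$. It is exact for $\mathcal G$ with gain $\alpha\in(0,1]$ if there are constants $c_g$ such that*
$$G_g(b)=\alpha\,G_g(r)+c_g\qquad\text{for all }g\in\mathcal G\text{ and all }r\in\mathcal R^\infty .$$

An encoder is deterministic, has no delay, and knows nothing about the environment or the agent. Exactness extends to the span of $\mathcal G$. It also implies that $\sum_{k\ge t}g(k)(b_k-\alpha r_k)$ depends only on $r_{<t}$. So, at every time, the remaining return is preserved up to an offset that the agent can no longer influence.

An error made at time $t$ must be repaid later under all the discounts simultaneously. The following quantity measures how hard this is.

**Definition 2 (Leverage)** *The leverage $\lambda(\mathcal G)$ is the least $\lambda\ge0$ such that*
$$g(t)^2\le\lambda^2\sum_{k>t}g(k)^2\qquad\text{for all }t\text{ and all }g\in\operatorname{span}\mathcal G .$$
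*It is $\infty$ if there is no such $\lambda$.*

**Lemma 3** *Let $M$ be an invertible real $n\times n$ matrix with spectral radius below 1, and suppose $u,Mu,M^2u,\dots$ span $\mathbb R^n$. The $n$ coordinates of $v_t:=M^{t-1}u$ form a family with $1+\lambda^2=(\det M)^{-2}$. In particular, $1+\lambda(\Gamma)^2=\Pi(\Gamma)^{-2}$ for every $\Gamma\subseteq(0,1)$.*

**Proof** The matrices $S_t:=\sum_{k\ge t}v_kv_k^\top$ are positive definite and satisfy $S_{t+1}=MS_tM^\top$. The span consists of the sequences $\theta^\top v_t$, so the least admissible $\lambda^2$ at time $t$ is $v_t^\top S_{t+1}^{-1}v_t$. By the matrix determinant lemma,
$$1+v_t^\top S_{t+1}^{-1}v_t=\frac{\det S_t}{\det S_{t+1}}=(\det M)^{-2}.$$
For finite $\Gamma$, take $M$ diagonal with the elements of $\Gamma$ as entries, and $u=(1,\dots,1)^\top$. For infinite $\Gamma$, take the supremum over finite subsets. ■

## 4. Return Results

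We first show that large leverage rules out exact encoders for stationary families. We then show that small leverage guarantees them for every family.

### 4.1 Impossibility of exact representation

The first bound is the standard volume argument.

**Proposition 4** *Let $\mathcal R=[0,1]$. If a $q$-level encoder is exact for $\Gamma$, with any gain, then $q\ge1/\Pi(\Gamma)$.*

**Proof** We may assume that $\Gamma$ is finite. Take $M$ and $u$ as in the last proof, and let $A$ be the compact set of all sums $\sum_tb_tM^{t-1}u$ with $b_t\in\mathcal R_q$. The corresponding sums with coefficients in $[0,1]$ contain a ball, so exactness gives $\operatorname{vol}A>0$. Since $A=\bigcup_{b\in\mathcal R_q}(bu+MA)$, we have $\operatorname{vol}A\le q\,\Pi(\Gamma)\operatorname{vol}A$. ■

The second bound covers finite reward sets and all stationary families.

**Theorem 5** *Let $\mathcal G$ be stationary, and suppose $\mathcal R$ contains $N>q$ points at mutual distance at least $\Delta>0$. If a $q$-level encoder is exact for $\mathcal G$ with gain $\alpha$, then*
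$$\lambda(\mathcal G)\le\frac{2}{\alpha\Delta\sqrt{1-q/N}} .$$
*For $\mathcal R=[0,1]$ this gives $\lambda(\mathcal G)\le6q/\alpha$.*

Proof idea: random rewards force a fresh rounding error at each step, and cancelling it adds $\lambda^2$ times as much variance to the later errors. This parallels the signal-to-noise bound of [BMF07]. The proof is in Appendix A.1.

### 4.2 Possibility of exact representation

The following is our main result. The family may be infinite and need not be stationary.

**Theorem 6** *Let $\mathcal G$ be a family of discount functions with leverage $\lambda$, and let $0<\alpha<1$. Suppose that either*

*(a) $q=2$ and $\lambda\le(1-\alpha)^{3/2}/7$, or*

*(b) $(1-\alpha)(q-1)\ge8\max\{\lambda,1\}$.*

*Then there is a $q$-level encoder such that, for all $r\in[0,1]^\infty$ and all $g\in\mathcal G$,*
$$\sum_tg(t)\,b_t=\sum_tg(t)\Big(\alpha r_t+\frac{1-\alpha}2\Big).$$

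Proof idea: for finitely many discounts, the accumulated errors form a vector. Working backwards in time, we construct convex sets of error vectors that can still be repaid. We measure the size of these sets by Dirichlet eigenvalues, for which one step loses nothing that depends on the dimension. Compactness then handles infinite horizons and infinite families. The proof is in Appendices A.2 and A.3.

For a single bit and geometric discounts we obtain a dichotomy.

**Corollary 7** *Let $\Gamma\subseteq(0,1)$.*

*(i) If $\Pi(\Gamma)\ge0.99$, then some single-bit encoder is exact for $\Gamma$. If $\Pi(\Gamma)\ge0.999$, its gain can be $1/2$. The gain can be taken to tend to 1 as $\Pi(\Gamma)\to1$.*

*(ii) Let $|\mathcal R|\ge3$. Some single-bit encoder is exact for all but finitely many elements of $\Gamma$ if and only if $\sum_{\gamma\in\Gamma}(1-\gamma)<\infty$.*

**Proof** Part (i) follows from Lemma 3 and Theorem 6(a), because $0.99^{-2}-1<1/49$ and $0.999^{-2}-1<1/392$.

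For (ii), if the sum is finite then removing finitely many elements makes the product at least $0.99$. Otherwise every cofinite subset has product 0, and hence infinite leverage. Theorem 5 with $N=3$ then excludes an exact encoder. ■

The example in the introduction follows from $\prod_{k\ge100}(1-k^{-2})=0.99$.

Theorem 6 also gives a dimension-free analogue of Kakeya's theorem on subsums [Kak14]. Part (ii) below replaces the threshold $2^{-1/n}$ of [HS15] by a constant, which answers their question.

**Corollary 8** *(i) Let $v_t\in\mathbb R^n$ satisfy $\sum_t|v_t|<\infty$, let $0<\alpha<1$, and suppose*
$$v_tv_t^\top\preceq\frac{(1-\alpha)^3}{49}\sum_{k>t}v_kv_k^\top\qquad\text{for all }t .$$
*Then every sum $\sum_tx_tv_t$ with $|x_t|\le\alpha$ equals $\sum_t\pm v_t$ for some choice of signs.*

*(ii) Let $M$ and $u$ be as in Lemma 3. If $|\det M|\ge0.99$, then the self-affine set $\{\sum_{k\ge0}\pm M^ku\}$ has non-empty interior.*

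**Proof** For (i), apply Theorem 6(a) to the coordinates of $v_t$. Choose $r_t$ so that $x_t=\alpha(2r_t-1)$, and use the signs $2b_t-1$. For (ii), Lemma 3 shows that (i) applies with some $\alpha>0$. The sums $\sum_tx_tv_t$ contain a ball because the $v_t$ span $\mathbb R^n$. ■

## 5. The case of Bayesian RL

We now place the encoder between the environment and the agent. Let $\langle h\rangle$ be the history $h$ with each $r_t$ replaced by $b_t$. The encoded environment $\overline\mu$ runs $\mu$ on the true history and shows the agent $\langle h\rangle$. For fixed actions, $\overline\mu(h')=\sum_{h:\langle h\rangle=h'}\mu(h)$. A policy $\pi$ for $\overline\mu$ acts in $\mu$ as $\widetilde\pi(a|h):=\pi(a|\langle h\rangle)$.

**Corollary 9** *Let $\mathcal R$ be finite and let the encoder be exact for $\mathcal G$.*

*(i) For all $\mu$ and $\pi$, the returns $(G_g)_{g\in\mathcal G}$ under $(\overline\mu,\pi)$ have the same joint distribution as $(\alpha G_g+c_g)_{g\in\mathcal G}$ under $(\mu,\widetilde\pi)$.*

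*(ii) If the rewards of $\mu$ are determined by the actions and observations so far, then $\mu$ and $\overline\mu$ have the same attainable joint return distributions, up to these affine maps.*

*(iii) We have $\overline\xi=\sum_\nu w(\nu)\overline\nu$. For $\mu\in\mathcal M$ and any $\pi$, consider the conditional distributions of the original returns given $\langle h_{1:t}\rangle$ under $\xi$ and under $\mu$. Their total variation distance tends to 0 almost surely under $(\mu,\widetilde\pi)$.*

**Proof** Part (i) holds trajectory by trajectory. In (ii), the history $h$ can be recovered from $\langle h\rangle$ whenever it has positive probability, so every policy for $\mu$ is equivalent to some $\widetilde\pi$.

For (iii), the map $\mu\mapsto\overline\mu$ is linear, so $\overline\xi\ge w(\mu)\overline\mu$. By the Blackwell–Dubins theorem [BD62], absolute continuity implies that the conditional distributions of the infinite encoded history merge in total variation almost surely. The original returns are functions of that history, since $G_g(r)=(G_g(b)-c_g)/\alpha$. ■

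In case (ii), binarisation therefore preserves optimal behaviour for every criterion based on the joint distribution of the returns, once the criterion is expressed in the new units. In general environments the original rewards may also carry information that is useful for choosing actions. We do not claim that the bits deliver this information in time.

## 6. Binary Reward (Multiple bits)

The multi-bit scheme of [CHV22] sends $d$ binary digits for each original step, and weights them by successive powers of $1/2$. Up to a constant factor, this is a reward with $q=2^d$ equally spaced levels. With a suitable encoder, finitely many digits preserve the returns of arbitrary real rewards exactly.

**Corollary 10** *Let $\mathcal R=[0,1]$ and $\Gamma\subseteq(0,1)$. An exact encoder for $\Gamma$ with finitely many levels exists if and only if $\Pi(\Gamma)>0$. In that case the least number of levels $q^*$ and the least number of digits $d^*$ satisfy*
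$$\frac1{\Pi(\Gamma)}\le q^*\le\frac8{\Pi(\Gamma)}+2,\qquad 0\le d^*-\sum_{\gamma\in\Gamma}\log_2\frac1\gamma<5 .$$

**Proof** The lower bounds are Proposition 4. By Lemma 3, $\max\{\lambda,1\}\le1/\Pi(\Gamma)$. Hence Theorem 6(b) applies, with some $\alpha>0$, whenever $q>8/\Pi(\Gamma)+1$. In particular, any $d$ with $2^d>9/\Pi(\Gamma)$ suffices. ■

A long horizon $H$ thus costs about $1/(H\ln2)$ bits per step. These costs add, with a total overhead of fewer than five bits however many horizons there are.

## 7. Discussion and Future work

We have not determined the exact single-bit threshold. For rewards in $[0,1]$, a product below $1/2$ is never sufficient and a product of $0.99$ always is. It remains open whether every product above $1/2$ suffices.

The proof of Theorem 6 gives no efficient encoder. Its final step uses compactness, so we make no computability claim, nor a measurability claim when $\mathcal R$ is uncountable. An efficient version would have to include an algorithm for the Komlós problem. Indeed, placing any finite list of unit vectors before slowly decaying geometric tails in each coordinate direction turns Corollary 8(i) into a constant bound on their discrepancy.

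Our lower bounds assume stationarity. Without it, occasional times of high leverage may be harmless, and a matching criterion may need some averaging over time.

## 8. Conclusion

One deterministic bit per step can reproduce the return of every trajectory, up to fixed affine maps, under any set of discount factors whose product is at least $0.99$. For arbitrary sets of discount factors and rewards in $[0,1]$, the number of bits needed is $\sum_\gamma\log_2(1/\gamma)$ up to an additive constant. The encoders work in every environment and commute with Bayesian mixing.

## Appendix A.

### A.1 Proof of Theorem 5

**Proof** Draw the $r_t$ independently and uniformly from the $N$ given points. Put $e_t:=b_t-\alpha r_t\in[-1,1]$ and
$$D_{t,s}:=\mathbb E[e_t\mid r_{1:s}]-\mathbb E[e_t\mid r_{<s}].$$
Then $|D_{t,s}|\le2$, and $D_{t,s}=0$ for $t<s$. Write $\|\cdot\|$ for the $L^2$ norm. Orthogonality of martingale differences gives
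$$\sum_s\|D_{t,s}\|^2=\operatorname{Var}(e_t)\le1. \tag{1}$$

Fix $r_{<s}$. Two values of $r_s$ that are encoded by the same level give values of $e_s$ at least $\alpha\Delta$ apart. So at most $q$ of the $N$ values of $r_s$ put $e_s$ at distance less than $\alpha\Delta/2$ from its conditional mean. Hence
$$\|D_{s,s}\|\ge\beta:=\tfrac12\alpha\Delta\sqrt{1-q/N}.$$

Let $g\in\operatorname{span}\mathcal G$ have $g(1)=1$, and put $W^2:=\sum_{k>1}g(k)^2$. By stationarity, for each $s$ the span contains a function $g'$ with $g'(s+k)=g(1+k)$ for all $k\ge0$. By exactness $\sum_tg'(t)e_t$ is constant, and therefore
$$\sum_{k\ge0}g(1+k)D_{s+k,s}=0 .$$
Put $\tau_K:=2\sum_{k>K}|g(1+k)|$. The triangle and Cauchy–Schwarz inequalities give
$$(\beta-\tau_K)_+^2\le W^2\sum_{k=1}^K\|D_{s+k,s}\|^2 .$$
Summing over $s\le T$ and using (1), we obtain $T(\beta-\tau_K)_+^2\le W^2(T+K)$. Let $T\to\infty$ and then $K\to\infty$ to get $W\ge\beta$.

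So the inequality of Definition 2 holds at $t=1$ with $\lambda=1/\beta$. By stationarity it holds at every $t$. For $\mathcal R=[0,1]$, take $N=2q$ and $\Delta=1/(2q)$, which gives $\lambda\le4\sqrt2\,q/\alpha\le 6q/\alpha$. ■

### A.2 Two lemmas on convex bodies

A *body* is a non-empty bounded open convex set $K\subset\mathbb R^n$ with $K=-K$. Every body contains 0. A *test function* for $K$ is a non-negative Lipschitz function $\psi$ on $\mathbb R^n$ that vanishes outside $K$ and has $\int\psi^2=1$. For positive definite $Q$, put
$$J(\psi):=\int\nabla\psi\,\nabla\psi^\top,\qquad\Lambda_Q(K):=\inf_\psi\operatorname{tr}(QJ(\psi)).$$
We say that $K$ *carries* a positive definite matrix $P$ if, for every $\varepsilon>0$, some test function for $K$ has $J(\psi)\preceq P+\varepsilon I$.

We use two classical facts.

**Convexity of eigenvalues** [BL76]. For bodies $K,K'$ and $\tau\in[0,1]$,
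$$\Lambda_Q((1-\tau)K+\tau K')\le(1-\tau)\Lambda_Q(K)+\tau\Lambda_Q(K'). \tag{2}$$
For $Q=I$ this is the Brascamp–Lieb inequality for the first Dirichlet eigenvalue of the Laplacian. The general case follows by a linear change of variables.

**Rearrangement** [LL01, Chapter 3]. For a bounded, compactly supported $F:\mathbb R\to[0,\infty)$, define
$$F^*(s):=\sup\{\tau\ge0:|\{F>\tau\}|>2|s|\},\qquad\sup\emptyset:=0 .$$
This symmetric decreasing rearrangement is equimeasurable with $F$, and is unchanged when $F$ is translated. The map $F\mapsto F^*$ does not increase $L^2$ distances or uniform distances.

**Lemma 11** *A body $K$ carries $P$ if and only if $\Lambda_Q(K)\le\operatorname{tr}(QP)$ for all positive definite $Q$.*

**Proof** The forward implication is immediate. For the converse, let $\mathcal J$ be the set of symmetric matrices $X$ with $X\succeq J(\psi)$ for some test function $\psi$. Then $K$ carries $P$ exactly when $P$ lies in the closure of $\mathcal J$.

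The set $\mathcal J$ is convex. Indeed, if $\psi_0$ and $\psi_1$ are test functions, so is $\psi=((1-\tau)\psi_0^2+\tau\psi_1^2)^{1/2}$, and Cauchy–Schwarz gives $J(\psi)\preceq(1-\tau)J(\psi_0)+\tau J(\psi_1)$.

If $P$ is outside the closure, separation gives a symmetric $Q$ with $\operatorname{tr}(QP)<\inf_{X\in\mathcal J}\operatorname{tr}(QX)$. Since $\mathcal J$ is closed upwards, $Q\succeq0$. Adding a small positive multiple of $I$ to $Q$ preserves the strict inequality, which contradicts the hypothesis. ■

A *window* of half-width $L$ is an even Lipschitz function $\varphi\ge0$ that is non-increasing on $[0,\infty)$, vanishes outside $(-L,L)$, and has $\int\varphi^2=1$. We write
$$a:=\varphi(0)^2,\qquad\omega^2:=\int(\varphi')^2,\qquad m(a,\kappa):=\frac12\int_0^\infty(1-ax)_+(1-\kappa x)_+\,dx .$$
The function $m$ is symmetric, continuous and non-increasing in each argument. Direct integration gives
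$$m(a,\kappa)=\frac1{4a}\Big(1-\frac\kappa{3a}\Big)\qquad\text{for }0\le\kappa\le a. \tag{3}$$

The next lemma is one step of the backward construction.

**Lemma 12** *Let $\varphi$ be a window of half-width $L$ with $m(a,\omega\lambda)>1/2$. Let $S$ be positive definite, and let $v\in\mathbb R^n$ satisfy $v^\top S^{-1}v\le\lambda^2$. If the body $K$ carries $\omega^2S^{-1}$, then*
$$K':=\big\{y:\text{the interval }\{s\in(-L,L):y-sv\in K\}\text{ has length greater than }1\big\}$$
*is a body, and it carries $\omega^2(S+vv^\top)^{-1}$.*

**Proof** Put $S':=S+vv^\top$ and fix a positive definite $Q$.

*Step 1: slices.* Let $\ell(y)$ be the length of the interval in the statement. The set $\{(y,s):|s|<L,\ y-sv\in K\}$ is open, bounded, convex and symmetric. Hence $\ell$ is even, and it is concave and continuous on the open convex set $\{\ell>0\}$.

For $z\ge0$ let $K_z:=\{\ell>2z\}$. Each $K_z$ is a body or empty, and $K'=K_{1/2}$. Concavity gives
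$$(1-\tau)K_z+\tau K_{z'}\subseteq K_{(1-\tau)z+\tau z'} .$$
Enlarging a body can only decrease $\Lambda_Q$. So, by (2), the function $f(z):=\Lambda_Q(K_z)$ is convex and non-decreasing on the interval $Z:=\{z\ge0:K_z\ne\emptyset\}$.

*Step 2: lifting.* Choose a test function $\psi$ for $K$ with $J(\psi)\preceq\omega^2S^{-1}+\varepsilon I$. Put $\kappa:=\|\partial_v\psi\|_2$. Then $\kappa^2\le\omega^2\lambda^2+\varepsilon|v|^2$, so $m(a,\kappa)\ge1/2$ when $\varepsilon$ is small. Define
$$\Psi(y,s):=\psi(y-sv)\,\varphi(s),$$
and let $\Psi^*(y,\cdot)$ be the rearrangement of $\Psi(y,\cdot)$.

By the uniform contraction property, the functions $\Psi^*(\cdot,s)$ are Lipschitz with a common constant. If $\Psi^*(y,s)>0$, then $\ell(y)>2|s|$. So $\Psi^*(\cdot,s)$ vanishes outside $K_{|s|}$.

The function $p(s):=\int\Psi^*(y,s)^2\,dy$ is a probability density. Whenever $p(s)>0$, we have $|s|\in Z$, and $\Psi^*(\cdot,s)/\sqrt{p(s)}$ is a test function for $K_{|s|}$. Therefore
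$$\int f(|s|)\,p(s)\,ds\le\iint(\nabla_y\Psi^*)^\top Q\,\nabla_y\Psi^*\,dy\,ds. \tag{4}$$

*Step 3: energy.* Let $\theta\in\mathbb R^n$ and $c,h\in\mathbb R$. Translation invariance and $L^2$ contraction give
$$\iint|\Psi^*(y+h\theta,s)-\Psi^*(y,s)|^2\le\iint|\Psi(y+h\theta,s+hc)-\Psi(y,s)|^2 .$$
Divide by $h^2$ and let $h\to0$. Dominated convergence applies on both sides. After the substitution $y-sv\mapsto y$ on the right, we obtain
$$\begin{aligned}
\iint(\partial_\theta\Psi^*)^2&\le\iint\big(\varphi(s)\,\partial_{\theta-cv}\psi(y)+c\,\varphi'(s)\psi(y)\big)^2\\
&=(\theta-cv)^\top J(\psi)(\theta-cv)+c^2\omega^2 .
\end{aligned}$$
The cross term vanishes because $\int\varphi\varphi'=0$.

Now put $\eta:=(S')^{-1}\theta$ and choose $c:=v^\top\eta$, so that $\theta-cv=S\eta$. The last expression is then at most
$$\omega^2\big(\eta^\top S\eta+(v^\top\eta)^2\big)+\varepsilon|S\eta|^2=\omega^2\,\theta^\top(S')^{-1}\theta+\varepsilon|S\eta|^2 .$$
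Write $Q=\sum_i\theta_i\theta_i^\top$ and sum over $i$. With (4), this gives
$$\int f(|s|)\,p(s)\,ds\le\omega^2\operatorname{tr}\big(Q(S')^{-1}\big)+C\varepsilon, \tag{5}$$
where $C$ does not depend on $\varepsilon$.

*Step 4: the average slice.* The layer cake formula gives
$$\int|s|F^*(s)\,ds=\frac14\int_0^\infty|\{F>\tau\}|^2\,d\tau=\frac14\iint\min\{F(s),F(s+x)\}\,ds\,dx .$$
Apply this to $F=\Psi(y,\cdot)^2$, whose rearrangement is $\Psi^*(y,\cdot)^2$, and integrate over $y$. For non-negative numbers, a minimum of products is at least the product of the minima. Hence
$$\int|s|\,p(s)\,ds\ge\frac14\int\Big(\int\min\{\psi(y)^2,\psi(y-xv)^2\}\,dy\Big)\Big(\int\min\{\varphi(s)^2,\varphi(s+x)^2\}\,ds\Big)dx .$$
The first factor is at least $1-\frac12|x|\,\|\partial_v(\psi^2)\|_1\ge1-\kappa|x|$, by Cauchy–Schwarz. Since $\varphi$ is even and unimodal, the second factor equals $1-\int_{-|x|/2}^{|x|/2}\varphi^2$, which is at least $1-a|x|$. Both factors are non-negative. Therefore
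$$\bar z:=\int|s|\,p(s)\,ds\ge m(a,\kappa)\ge\frac12 .$$

*Step 5: conclusion.* The distribution of $|s|$ is concentrated on the interval $Z$, so $\bar z\in Z$. It follows that $1/2\in Z$, and thus $K'$ is a body. By monotonicity, Jensen's inequality and (5),
$$\Lambda_Q(K')=f(1/2)\le f(\bar z)\le\omega^2\operatorname{tr}\big(Q(S')^{-1}\big)+C\varepsilon .$$
Let $\varepsilon\to0$. Since $Q$ was arbitrary, Lemma 11 completes the proof. ■

### A.3 Proof of Theorem 6

**Proof** Put
$$\delta:=1-\alpha,\qquad L:=1+\frac{\delta(q-1)}2,\qquad x_t:=\alpha r_t+\frac\delta2 .$$

*Step 1: a window with $m(a,\omega\lambda)>1/2$.* In case (a) we have $L=1+\delta/2$. Let $\varphi(s)=\sqrt a$ for $|s|\le1$, and let $\varphi(s)=\sqrt a\cos(\pi(|s|-1)/\delta)$ for $1\le|s|\le L$. Normalisation and integration give
$$a=\frac1{2(1+\delta/4)},\qquad\omega^2=\frac{a\pi^2}{2\delta}\le\frac{\pi^2}{4\delta}.$$
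Thus $\omega\lambda\le\pi\delta/14<2/5\le a$. By (3),
$$2\,m(a,\omega\lambda)=1+\frac\delta4-\frac23\,\omega\lambda\Big(1+\frac\delta4\Big)^2\ge1+\Big(\frac14-\frac{25\pi}{336}\Big)\delta>1 .$$

In case (b) we have $L\ge1+4\max\{\lambda,1\}$. Let $\varphi(s)=L^{-1/2}\cos(\pi s/(2L))$ for $|s|\le L$. Then $a=1/L\le1/5$ and $\omega\lambda=\pi\lambda/(2L)\le\pi/8<2/5$. By (3) and symmetry,
$$m(a,\omega\lambda)\ge m(2/5,1/5)=\frac{25}{48}>\frac12 .$$

*Step 2: bodies for finitely many discounts.* Let $g_1,\dots,g_n\in\mathcal G$ be linearly independent. Put
$$v_t:=(g_1(t),\dots,g_n(t))^\top,\qquad S_t:=\sum_{k\ge t}v_kv_k^\top .$$
Definition 2 says that $v_tv_t^\top\preceq\lambda^2S_{t+1}$, so $S_t\preceq(1+\lambda^2)S_{t+1}$. Since $S_1$ is positive definite, so is every $S_t$, and $v_t^\top S_{t+1}^{-1}v_t\le\lambda^2$.

Dilating a test function by a factor $\rho$ multiplies $J$ by $\rho^{-2}$. Hence some centred open ball $B$, of radius $\rho$ depending only on $n$ and $\omega$, carries $\omega^2I$.

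Fix a horizon $T$ and put $C_{T+1}:=S_{T+1}^{1/2}B$. By a change of variables, this body carries $\omega^2S_{T+1}^{-1}$. Now apply Lemma 12 for $t=T,\dots,1$, with $K=C_{t+1}$, $S=S_{t+1}$ and $v=v_t$. This produces bodies $C_t$ carrying $\omega^2S_t^{-1}$, with the following property:
$$y\in C_t\ \Longrightarrow\ \{s\in(-L,L):y-sv_t\in C_{t+1}\}\text{ is an interval of length greater than }1. \tag{6}$$
These bodies do not depend on the rewards.

*Step 3: an encoder with small error.* Start from $y_1:=0\in C_1$. Suppose that $t\le T$, that $y_t\in C_t$, and that $r_t$ has arrived. The interval in (6) contains a number $s_t$ for which
$$j_t:=(q-1)x_t+s_t$$
is an integer. Take the least such number. We have $L-1\le(q-1)x_t\le q-L$ and $|s_t|<L$, so $-1<j_t<q$. Output $b_t:=j_t/(q-1)\in\mathcal R_q$, and set $y_{t+1}:=y_t-s_tv_t\in C_{t+1}$. After time $T$, output 0.

Since $s_t=(q-1)(b_t-x_t)$, we have $(q-1)\sum_{t\le T}(b_t-x_t)v_t=-y_{T+1}\in C_{T+1}$. Thus, for every reward sequence,
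$$\Big|\sum_{t\ge1}(b_t-x_t)v_t\Big|\le\rho\,\|S_{T+1}\|^{1/2}+\sum_{t>T}|v_t| . \tag{7}$$
The right side tends to 0 as $T\to\infty$.

*Step 4: exactness.* An encoder assigns an element of $\mathcal R_q$ to each non-empty finite reward string. By Tychonoff's theorem, the set of encoders is compact in the product topology.

For fixed $g\in\mathcal G$ and $r\in[0,1]^\infty$, the error $\sum_tg(t)(b_t-x_t)$ is a continuous function of the encoder, because the series converges uniformly. So, for each $\varepsilon>0$, the encoders whose error has absolute value at most $\varepsilon$ form a closed set $E(g,r,\varepsilon)$.

Any finitely many of these sets intersect. To see this, apply (7) with $T$ large to a maximal linearly independent subset of the discount functions involved. By compactness, all the sets $E(g,r,\varepsilon)$ have a common element. This encoder has zero error for every $g\in\mathcal G$ and every $r\in[0,1]^\infty$. ■
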